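# Semi-Supervised Domain Adaptation from a Constant Number of Pairs by Local Covariance Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance matching aligns two domains only up to a rotation, and it does not control their higher order moments. We show that matching *local* covariances removes the second defect completely. For arbitrary distributions in any dimension, three generic paired samples generate a subspace with the following property: an orthogonal map that matches the pairs, and the local means and covariances on this subspace, matches the whole distributions. The statement is false for two pairs. Given exact local moments, this yields a polynomial-time algorithm that aligns two linear mixtures of a shared latent vector from three pairs, up to an unavoidable symmetry. Independent private features of any dimension are allowed if the shared vector has no Gaussian factor. We also prove a uniform finite-sample bound for domains without private features. If the latent vector is Gaussian-smoothed and has finite sixth moments, then 36 pairs and quasi-polynomially many unpaired samples suffice whenever the third moments and the pairs identify the map with an inverse-polynomial margin.

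**Index Terms**—Covariance matching, heterogeneous domain adaptation, identifiability, trilinear forms

## 1 Introduction

In heterogeneous domain adaptation, a classifier is trained in one feature space and used in another. The two spaces must first be connected, and little supervision is available for doing so.

The DACoM method of Li and Zhang [1] connects them by two linear projections whose outputs have nearly equal covariances. Its stated goal is to match higher order moments as well, and its generalization analysis needs moments of every order to be close. The model itself controls only the first two. This leaves a basic question. *Can covariance matching, with a little supervision, ever guarantee that the distributions agree?*

For global covariances it cannot. After whitening in dimension $d$, every orthogonal map matches them. If $r$ instances are observed in both domains, a copy of $O(d-r)$ remains. Removing it by higher order moments appears difficult, since orthogonal equivalence of third-order tensors is at least as hard as graph isomorphism [8].

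We give a positive answer for covariances computed with a Gaussian window. Our supervision consists of paired instances, such as a document and its translation, rather than the class labels used in [1]. We call them *anchors*. The contributions are as follows.

1. With three generic anchors, matching local means and covariances is equivalent to matching distributions. This needs no assumption on the distributions or the dimension (Theorem 4.1).
2. Three is optimal for this equivalence (Theorem 4.3).
3. In a linear latent model with independent private features, three anchors and exact local moments give the projections in polynomial time, up to symmetries that no method can resolve. When private features are present, the shared part must have no Gaussian factor (Theorem 5.1).
4. With 36 smoothed anchors, the rotation between two copies of any third-order tensor can be recovered in polynomial time from noisy data. The noise is amplified by a factor quasi-polynomial in the dimension and the inverse identifiability margin (Theorem 5.2). A finite-sample generalization bound follows (Theorem 6.1).

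Section 2 reviews related work, and Section 3 introduces the model. Section 4 states its exactness, Section 5 gives the algorithms, and Section 6 treats generalization. The proofs are in the Appendix.

## 2 Related Work

DACoM [1] and CORAL [2] match global covariances. Matching component analysis [3] learns two projections by solving a Procrustes problem on paired data.

Identifiability from unpaired data has been studied under an asymmetry condition [4] and for latent vectors with independent coordinates [5]. The closest result is that of Timilsina, Shrestha and Fu [6]. They identify a $d$-dimensional shared component from $d$ pairs, given a global solution of a distribution matching problem. Their private features satisfy a variability condition, whereas ours are independent of the shared part. In [7], one pair identifies a nonlinear map under structural assumptions on that map, again at a global optimum. Neither result provides a polynomial-time method.

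Orthogonal tensor isomorphism is hard in the sense of [8], and efficient algorithms are known for random tensors [9]. Weighted covariances are used for orthogonal equivalence of polynomials in [10]. In our results the distribution or tensor is worst-case, and only the anchors are random.

Several ingredients are borrowed. Fixing a few vectors and then refining is standard in isomorphism testing [11]. Hessians of log-transforms are used in source separation [12], and Section 5.2 is a form of independent subspace analysis [13]. The local mean is the mean-shift map [14]. The proofs use a kernel–cokernel argument of Flanders [15], Kato's transport of subspaces [16], and an estimate in the spirit of Wegner [17].

## 3 Local Covariance Matching Method

### 3.1 Problem Statement

The source and target features are

$$x^s=A_s\binom{z}{u_s}+c_s\in\mathbb R^{p_s},\qquad x^t=A_t\binom{z}{u_t}+c_t\in\mathbb R^{p_t}.\tag{1}$$

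The matrices $A_s,A_t$ are invertible and unknown. The shared vector $z\in\mathbb R^d$ and the private vectors $u_s,u_t$ are independent. Each has a density, zero mean and identity covariance. The private vectors may be absent. An anchor is an independent draw of the pair $(x^s,x^t)$. We want affine projections of the two domains that return the same representation of $z$.

A *symmetry* of a distribution is an orthogonal map that preserves it. A *Gaussian factor* of $z$ is a nonzero subspace $S$ such that the projection of $z$ on $S$ is Gaussian and independent of its projection on $S^\perp$. Unmarked norms are Euclidean or Frobenius norms.

### 3.2 Motivation

For any probability distribution $\mu$ on $\mathbb R^d$, define

$$F_\mu(\theta)=\log\int e^{\langle\theta,x\rangle-\|x\|^2/2}\,d\mu(x),\qquad m_\mu=\nabla F_\mu,\qquad C_\mu=\nabla^2F_\mu .$$

Then $m_\mu(\theta)$ and $C_\mu(\theta)$ are the mean and covariance of $\mu$ weighted by $e^{-\|x-\theta\|^2/2}$. We call them the *local mean* and *local covariance*. The function $F_\mu$ is real analytic. By uniqueness of Laplace transforms, $F_\mu-F_\nu$ is constant only if $\mu=\nu$.

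Suppose $\nu=U_\#\mu$ is the image of $\mu$ under an unknown orthogonal map $U$. A known pair $(\theta,U\theta)$ produces another one, because $m_\nu(U\theta)=Um_\mu(\theta)$. Linear combinations of pairs are also pairs. Thus the unpaired data can multiply the anchors, and the issue is how far this process goes.

### 3.3 Matching Model

Call a subspace $E$ *stable* if $m_\mu(E)\subseteq E$. For $a=(a_1,a_2,a_3)$, let $E_\mu(a)$ be the smallest stable subspace containing the $a_i$. Call $a$ *regular* if $\dim E_\mu(a)$ is maximal among all triples.

The space $E_\mu(a)$ consists of the values at $a$ of a fixed family of analytic maps, built from the $a_i$ by linear combination and by applying $m_\mu$. Hence the regular triples form an open set with null complement, on which $E_\mu(a)$ varies analytically.

Given anchors $(a_i,b_i)$, the model asks for an orthogonal $Q$ with $Qa_i=b_i$ and

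$$m_\nu(Q\theta)=Qm_\mu(\theta),\qquad C_\nu(Q\theta)=QC_\mu(\theta)Q^T\qquad\text{for all }\theta\in E_\mu(a).\tag{2}$$

## 4 Exactness and Optimality

**Theorem 4.1.** *Let $\mu,\nu$ be any probability distributions on $\mathbb R^d$. Let the triple $a$ be regular for $\mu$ and the triple $b$ regular for $\nu$. An orthogonal $Q$ with $Qa_i=b_i$ satisfies (2) if and only if $Q_\#\mu=\nu$.*

The subspace $E_\mu(a)$ can have dimension three however large $d$ is, as it does for a standard Gaussian. Even then, two local moments on it control all moments on the whole space.

**Corollary 4.2.** *For regular $a$, the reflection across $E_\mu(a)$ is a symmetry of $\mu$. If $\mu$ has finitely many symmetries, then $E_\mu(a)=\mathbb R^d$ for almost every $a$.*

So the growth of anchors can be stopped only by a true symmetry of the data. With two anchors this is no longer so.

**Theorem 4.3.** *There is a distribution $\mu$ on $\mathbb R^{26}$, with a density, zero mean and identity covariance, that has the following property. For all $a_1,a_2$, some orthogonal $Q$ fixes both points and satisfies (2) with $\nu=\mu$ on the smallest stable subspace containing them, although $Q_\#\mu\ne\mu$.*

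This is a lower bound for the matching model, not for all algorithms.

## 5 Algorithm

### 5.1 Anchor-Growing Algorithm

**Algorithm 1.**

*Inputs.* Three anchors, and the global and local moments of both domains.

1. Center and whiten both domains. Remove private features as in Section 5.2, if there are any. Call the resulting distributions $\mu,\nu$.
2. Orthonormalize the anchors in each domain by Gram–Schmidt, obtaining matrices $V_s,V_t$.
3. Draw a standard Gaussian vector $c$. If $m_\mu(V_sc)$ is outside the range of $V_s$, append it to $V_s$ and append $m_\nu(V_tc)$ to $V_t$. Then orthonormalize and repeat this step.
4. Collect pairs $(C_j^s,C_j^t)=(C_\mu(V_sc_j),C_\nu(V_tc_j))$ for Gaussian $c_j$, until $C_j^s$ depends linearly on its predecessors.
5. Draw a nondegenerate Gaussian point $X$ from the affine space
$$XV_s=V_t,\qquad X^TV_t=V_s,\qquad XC_j^s=C_j^tX\quad\text{for all }j.$$

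*Output.* $Q=X(X^TX)^{-1/2}$. The source representation is $Q$ applied to the result of Step 1. The target representation is the result of Step 1.

### 5.2 Preprocessing for Private Features

In each whitened domain, sample local covariances at Gaussian points until their span stops growing. Compute the algebra of matrices that commute with them. The eigenprojections $\Pi_j$ of a random symmetric element of its center are its minimal central projections.

Let $(a_1,b_1)$ be the first whitened anchor. Keep the ranges of those $\Pi_j^s$ and $\Pi_l^t$ that take part in an equality $\|\Pi_j^sa_1\|=\|\Pi_l^tb_1\|$, and discard the others.

### 5.3 Correctness and Computational Complexity

**Theorem 5.1.** *In model (1), assume that the private features are absent or that $z$ has no Gaussian factor. Let $p=p_s+p_t$. Algorithm 1 uses $O(p^2)$ exact local moments and $p^{O(1)}$ exact arithmetic operations and eigendecompositions. Almost surely, its two representations are $Ogz$ and $Oz$, where $O$ is orthogonal and $g$ is a symmetry of $z$ fixing the three latent anchors. If $z$ has finitely many symmetries, then $g=I$ almost surely.*

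No method can remove the ambiguity $g$. Replacing $A_t$ by $A_t\,\mathrm{diag}(g,I)$ changes neither the target distribution nor the observed anchors.

### 5.4 Stability Analysis

Algorithm 1 may take $d$ consecutive steps, and each can amplify an error. For noisy data we use a different procedure, of logarithmic depth. It applies to a trilinear form such as the third moment tensor, whose slices $\mathbb E[\langle\theta,z\rangle zz^T]$ are linearly weighted covariances.

Write $T\circ R=T(R\,\cdot,R\,\cdot,R\,\cdot)$ and define the *margin*

$$\Gamma(T,a)=\min_R\Big\{\|T\circ R-T\|+\sum_i\|Ra_i-a_i\|\Big\}.$$

The minimum is over reflections $R=I-2P$, with $P$ a nonzero orthogonal projector. Some margin is necessary, because for the minimizing $R$ the maps $U$ and $UR$ fit the same data to within $\Gamma$.

**Theorem 5.2.** *Let $T$ be any trilinear form on $\mathbb R^d$ with $\|T\|\le1$, and let $\rho,\gamma,\beta\in(0,1]$. Let $a_i=a_i^0+\rho g_i$ for $1\le i\le36$, where $\|a_i^0\|\le1$ and the $g_i$ are independent standard Gaussians. Put*

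$$\Lambda=\frac{2d}{\rho\gamma\beta},\qquad K=\Lambda^{C\log 2d},$$

*with $C$ a sufficiently large absolute constant. There is an algorithm, using $d^{O(1)}$ arithmetic operations and singular value decompositions, for which the following holds with probability at least $1-\beta$. If $\Gamma(T,a)\ge\gamma$ and the target data $(T',b)$ satisfy*

$$\|T'\circ U-T\|+\sum_i\|b_i-Ua_i\|\le\delta\le 1/K$$

*for an orthogonal $U$, then its output $\hat Q$ on the input $(T,a),(T',b)$ satisfies $\|\hat Q-U\|\le K\delta$.*

No rank, incoherence or eigenvalue gap condition is imposed on $T$.

## 6 Generalization Bound

Let the two members of a pair carry the same label. When $g=I$ in Theorem 5.1, the two representations coincide, so every classifier has equal source and target risks. The next theorem is a finite-sample counterpart.

**Theorem 6.1.** *Consider (1) without private features. Suppose $\mathbb E\|z\|^6\le\kappa$ and $z=z_0+\rho\xi$, where $\xi$ is a standard Gaussian independent of $z_0$. Let $\rho,\gamma,\beta,\varepsilon\in(0,1]$. Take 36 anchors and, independently,*

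$$n\ge\Big(\frac{2d\kappa}{\rho\gamma\beta}\Big)^{C\log 2d}\varepsilon^{-2}$$

*unpaired samples from each domain, with $C$ a sufficiently large absolute constant. Let $\hat z^t$ be the empirically whitened target feature. An affine function $\hat z^s$ of $x^s$ can be computed in time polynomial in $n$ and $d$ so that the following holds with probability at least $1-\beta$. If $\mathbb Ez^{\otimes3}$ and the latent anchors have margin at least $\gamma$, then a fresh pair satisfies*

$$\mathbb E\|\hat z^s-\hat z^t\|^2\le\varepsilon^2 .$$

*In that case the target and source risks obey $\epsilon_T(h)\le\epsilon_S(h)+\varepsilon$ for every predictor $h$ whose loss is 1-Lipschitz in the representation.*

## 7 Conclusion

Local covariance matching from three generic pairs is equivalent to distribution matching in every dimension, and three is the least such number. A constant number of pairs also suffices with sampled data when third moments identify the map. We have not proved a polynomial sample bound, a finite-sample bound that uses moments beyond the third, or a version supervised by class labels alone. These are left for future work.

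## Appendix

### A.1 Generic Anchors for Trilinear Forms

Let $T$ be a trilinear form on $W_1\times W_2\times W_3$, where the $W_i$ are real or complex inner product spaces of finite dimension. For subspaces $E_i\subseteq W_i$, put $N_i=E_i^\perp$. The triple $(E_i)$ is *closed* if $T$ vanishes whenever two arguments lie in their $E_i$ and the third lies in its $N_i$. It is *complete* if also $T(N_1,N_2,N_3)=0$.

We use three types of problem.

- Type $(b_1,b_2,b_3)$: the form is arbitrary, and $W_i$ carries $b_i$ anchors.
- Type $[b;c]$: $W_2=W_3=W$, the form is skew in these slots, and $E_2=E_3$. There are $b$ anchors in $W_1$ and $c$ in $W$.
- Type $\langle c\rangle$: the form is alternating on one space with $c$ anchors, and all $E_i$ are equal.

A type is *sufficient* if, for every such form and almost all anchors, every closed triple containing the anchors is complete. We may discard anchors and permute slots. Exceptional sets are semialgebraic, so Fubini's theorem lets us fix one anchor at a time.

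Fixing an anchor will split the spaces orthogonally, in a way that splits every closed triple containing it. We call a product of three summands a *box*. The restriction of a closed triple to a box is closed, and completeness can be checked box by box. Each box will receive its anchors from the remaining ones through a real-linear surjection, so null sets pull back to null sets.

We need one standard fact [16]. For an analytic Hermitian family $H(x)$, outside a null set, the rank and multiplicities are locally constant, and the eigenprojections satisfy

$$P_\lambda(\partial_uH)P_\lambda=(\partial_u\lambda)P_\lambda.\tag{3}$$

**Spending an anchor.** Fix a generic anchor $x\in W_1$. The singular value decomposition of $T(x,\cdot,\cdot)$ gives $W_2=\bigoplus_{\sigma\ge0}Y_\sigma$ and $W_3=\bigoplus_{\sigma\ge0}Z_\sigma$ with

$$T(x,y,z)=\sum_{\sigma>0}\sigma\langle z_\sigma,j_\sigma y_\sigma\rangle .$$

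Here $j_\sigma:Y_\sigma\to Z_\sigma$ is a bijective isometry, conjugate-linear in the complex case.

If a closed triple contains $x$, then $\sum\sigma j_\sigma$ maps $E_2$ into $E_3$, and its adjoint maps $E_3$ into $E_2$. Hence $E_2$ and $E_3$ split, and $j_\sigma$ identifies their $\sigma$-parts. For $\sigma>0$, the identified space $Y_\sigma\cong Z_\sigma$ therefore receives the anchors of *both* slots.

Apply (3) to the real quadratic form $2\operatorname{Re}T(x,y,z)$ on $W_2\oplus W_3$. Its kernel gives

$$T(W_1,Y_0,Z_0)=0.\tag{4}$$

Its eigenvalue $\sigma>0$ gives $\operatorname{Re}T(u,y,j_\sigma y)=(\partial_u\sigma)\|y\|^2$ on $Y_\sigma$. A generic anchor in $W_2$ supplies a nonzero $y\in E_2\cap Y_\sigma$, so closedness forces $\partial_u\sigma=0$ for $u\in N_1$. Using $iu$ as well in the complex case, we obtain

$$T(u,y,j_\sigma y)=0\qquad(u\in N_1,\ y\in Y_\sigma).\tag{5}$$

Over $\mathbb C$, sesquilinear polarization turns (5) into $T(N_1,Y_\sigma,Z_\sigma)=0$. Over $\mathbb R$, (5) says that $T(u,\cdot,\cdot)$ is skew on the identified space for $u\in N_1$. We may then replace $T$ on this box by its skew part, which preserves closedness and the values on $N_1\times N_2\times N_3$.

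**Lemma A.1.** *Over $\mathbb C$, the types $(2,1,1)$ and $\langle3\rangle$ are sufficient.*

*Proof.* For $(2,1,1)$, use induction on the total dimension and spend an anchor of $W_1$. The boxes $W_1\times Y_\sigma\times Z_\sigma$ are settled by (4) and (5). If $\sigma\ne\tau$, one of the two indices is positive. Then $W_1\times Y_\sigma\times Z_\tau$ has smaller total dimension and at least $(1,2,1)$ or $(1,1,2)$ anchors.

For $\langle3\rangle$, spend one anchor. Skewness gives $Y_\sigma=Z_\sigma$, and we split all three slots by these spaces. Boxes with a repeated index are settled by (4), (5) and alternation. The others have type $(2,2,2)$. ∎

**Lemma A.2.** *Over $\mathbb R$, the types $[3;3]$ and $\langle4\rangle$ are sufficient.*

*Proof.* Fix a generic anchor $x$ in the first slot, and write $T(x,y,z)=\langle S(x)y,z\rangle$ with $S(x)$ skew. Complexify, and let $V_\lambda$ be the eigenspaces of $iS(x)$, so that $\overline{V_\lambda}=V_{-\lambda}$. The complexified $E_2$ splits along them.

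Three real anchors remain in $W$. Their projections give three complex anchors in each $V_\lambda$ with $\lambda\ne0$. Two of them, taken as real and imaginary parts, give one complex anchor in $V_0$. These assignments are jointly surjective for distinct values of $|\lambda|$.

By (3), $T(u,y,\bar y')=-i(\partial_u\lambda)\langle y,y'\rangle$ for $y,y'\in V_\lambda$. As before, closedness gives $T(N_1,V_\lambda,V_{-\lambda})=0$. So only boxes in which no two indices sum to zero need attention.

For $[3;3]$, the first slot retains two real anchors, hence one complex anchor. If the other two indices have different absolute values, one of those slots has three anchors and the other has at least one. If the indices are equal, divide their three anchors as $2+1$. Lemma A.1 applies in both cases.

For $\langle4\rangle$, split all three slots. The same count gives type $(2,1,1)$ unless all three indices are equal. That box has complex type $\langle3\rangle$. ∎

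**Lemma A.3.** *Over $\mathbb R$, the types $(2,2,2)$, $(4,2,1)$, $(3,3,1)$ and $[1;4]$ are sufficient.*

*Proof.* We use simultaneous induction on the total dimension, counting an identified space once. For the first three types, spend an anchor in the first slot. Apart from the box settled by (4), each box has smaller dimension and at least the anchors shown below.

| Type | Boxes with $\sigma\ne\tau$ | Boxes with $\sigma=\tau>0$ |
|---|---|---|
| $(2,2,2)$ | $(1,4,2)$ or $(1,2,4)$ | $[1;4]$ |
| $(4,2,1)$ | $(3,3,1)$ or $(3,2,3)$ | $[3;3]$ |
| $(3,3,1)$ | $(2,4,1)$ or $(2,3,4)$ | $[2;4]$ |

Every entry is covered by induction or by Lemma A.2.

For $[1;4]$, spend an anchor in the second slot. This gives $W_1=\bigoplus X_\alpha$ and $W=\bigoplus Z_\alpha$. The space $X_0$ has one anchor, $Z_0$ has three, and each $X_\alpha\cong Z_\alpha$ with $\alpha>0$ has four. Consider a box $X_\alpha\times Z_\sigma\times Z_\tau$.

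- Suppose $\alpha=0$. If $\sigma=0$ or $\tau=0$, the form vanishes by (4) and skewness. Otherwise the box is smaller and has type $(1,4,4)$ or $[1;4]$.
- Suppose $\alpha>0$ differs from $\sigma$ and $\tau$. The box is smaller and has at least type $(4,3,3)$ or $[4;3]$.
- Suppose $\alpha>0$ equals exactly one of $\sigma,\tau$. By skewness we may take $\alpha=\tau$. Then (5) reduces the box to at least type $[3;4]$, with the first and third slots identified.
- Suppose $\alpha=\sigma=\tau>0$. By (5) and skewness, $T$ is alternating on the complement of the common subspace $E_i$. Replacing $T$ by its alternating part gives type $\langle4\rangle$.

All four cases are covered by induction or by Lemma A.2. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Write $F,m,C$ for $F_\mu,m_\mu,C_\mu$. Let $E=E_\mu(a)$ and $N=E^\perp$. Differentiating $m(E)\subseteq E$ gives

$$C(\theta)E\subseteq E,\qquad D^3F(\theta)(E,E,N)=0\qquad(\theta\in E).\tag{6}$$

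**Lemma A.4.** *If $a$ is regular, then $D^3F(\theta)(N,N,N)=0$ for all $\theta\in E$.*

*Proof.* First take $a_1$ generic. Let $T=D^3F(a_1)$, and let $V_j$ be the eigenspaces of $C(a_1)$. By (6), $E$ splits along them and $(E,E,E)$ is closed.

By (3), $T(u,y,y')=(\partial_u\lambda_j)\langle y,y'\rangle$ on $V_j$. A generic $a_2$ supplies a nonzero vector of $E\cap V_j$, so $T(N,V_j,V_j)=0$. On a box of three distinct eigenspaces, the projections of $a_2,a_3$ form anchors of type $(2,2,2)$. Lemma A.3 therefore gives $D^3F(a_1)(N,N,N)=0$ for a dense set of triples. By continuity, this holds for every regular triple.

Now let $\theta\in E$ be near $a_1$. The triple $(\theta,a_2,a_3)$ is regular and lies in $E$, so it generates $E$. Hence the claim holds at $\theta$. By analyticity it holds on all of $E$. ∎

*Proof of Theorem 4.1.* If $Q_\#\mu=\nu$, then (2) is immediate. For the converse, replace $\nu$ by $Q^T_\#\nu$. Then $Q=I$, the triple $a$ is regular for both distributions, and their local means and covariances agree on $E$. In particular $E_\nu(a)=E$. We show that these data determine $F$ up to a constant.

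Fix $u\in\mathbb R^d$ and let $a(t)=(a_1+tu,a_2,a_3)$, which is regular for small $t$. Let $\Pi_t$ be the projector on $E_\mu(a(t))$. Solve $\dot R_t=[\dot\Pi_t,\Pi_t]R_t$ with $R_0=I$. Then $R_t$ is orthogonal, maps $E$ onto $E_\mu(a(t))$, and satisfies

$$X_t:=R_t^T\dot R_t=\phi_t-\phi_t^T\qquad\text{for a linear map }\phi_t:E\to N.$$

Put $F_t=F\circ R_t$. Then $E$ is stable under $\nabla F_t$, and both (6) and Lemma A.4 hold for $F_t$ on $E$. Also $\partial_tF_t(x)=DF_t(x)(X_tx)$. For $\theta\in E$ and $v\in N$, it follows that

$$\partial_tF_t(\theta)=0,$$

$$\partial_tD^2F_t(\theta)(v,v)=D^3F_t(\theta)(\phi_t\theta,v,v)-2D^2F_t(\theta)(v,\phi_t^Tv)=0 .$$

So the value, gradient and Hessian of $F_t$ on $E$ do not depend on $t$. The identity $\partial_tDF_t(\theta)(v)=0$ now says that $\phi_t$ lies in

$$J=\{\phi:E\to N\text{ linear}\ :\ C(\theta)\phi\theta=\phi\,m(\theta)\text{ for all }\theta\in E\}.$$

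This linear space is the same for $\mu$ and $\nu$.

The kernel of any $\phi\in J$ is stable. Hence the evaluation $\phi\mapsto(\phi c_1,\phi c_2,\phi c_3)$ is injective on $J$ at $c=a$. It therefore has a left inverse that depends smoothly on $c\in E^3$ near $a$.

Let $c_i(t)=R_t^Ta_i(t)\in E$. The $N$-component of $\dot c_i$ vanishes, which gives

$$\phi_t\,\Pi_0R_t^Ta_i(t)=(I-\Pi_0)R_t^T\dot a_i(t).$$

Thus $\phi_t$ is a smooth function of $(t,R_t)$ that depends only on $E$, $J$ and the path $a(t)$. The transports for $\mu$ and $\nu$ solve the same initial value problem $\dot R=R(\phi-\phi^T)$, so they coincide.

For either distribution, $F(a_1+tu)=F_t(c_1(t))=F(c_1(t))$. Since $F_\mu-F_\nu$ is constant on $E$, it takes the same value at $a_1+tu$ for small $t$. By analyticity it does so for all $t$. As $u$ was arbitrary, $\mu=\nu$. ∎

*Proof of Corollary 4.2.* By (6), the reflection across $E$ satisfies (2) with $\nu=\mu$ and $b=a$. It is therefore a symmetry. If there are finitely many symmetries, almost every $a_1$ is fixed only by the identity, and then $E=\mathbb R^d$. ∎

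### A.3 Proof of Theorem 4.3

Identify $\mathbb R^{26}$ with the traceless Hermitian $3\times3$ octonion matrices, and let $q(X)=\operatorname{tr}X^3$, using the Jordan product. We use the following classical facts [18]. The group $F_4$ acts orthogonally and irreducibly, preserves $q$, and can diagonalize any matrix. Its subgroup $\mathrm{Spin}(8)$ fixes the diagonal matrices and is transitive on $S^7\times S^7$ for two off-diagonal entries.

The Laplacian of $q$ is an invariant linear form, so $q$ is harmonic. For small $\epsilon>0$, let $\mu$ have density $1+\epsilon q(x)e^{-\|x\|^2/2}$ relative to the standard Gaussian. Harmonicity shows that its moments of order at most two are Gaussian, and that

$$e^{F_\mu(\theta)}=k_1e^{\|\theta\|^2/4}+k_2\,q(\theta)e^{\|\theta\|^2/6}$$

for constants $k_1,k_2$. So $m_\mu(\theta)$ is a combination of $\theta$ and the traceless part of $\theta^2$.

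Using the group, make $a_1$ diagonal and two off-diagonal entries of $a_2$ real. The remaining entry lies in a subfield $\mathbb C$ of the octonions. The traceless Hermitian matrices over this subfield form a stable subspace $E^*$ containing $a_1,a_2$. By (6), the reflection $Q$ across $E^*$ satisfies (2) on all of $E^*$.

The complement of $E^*$ consists of matrices with zero diagonal and entries $x,y,w\perp\mathbb C$. There $q=6\operatorname{Re}(xyw)$. Choose unit vectors $x\perp\mathbb C$ and $y\perp\mathbb C+\mathbb Cx$, and put $w=\overline{xy}$, which is also orthogonal to $\mathbb C$. Then $q\ne0$ at this matrix, and $Q$ reverses its sign. Hence $Q_\#\mu\neq\mu$. ∎

### A.4 Proof of Theorem 5.1

After whitening, the mixing matrices are orthogonal. An analytic map whose image is not contained in a given subspace leaves that subspace at almost every point. Hence each sampling loop almost surely stops only when its span is complete.

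*Preprocessing.* In either domain, let $Z$ be the shared subspace and $\mathcal C$ the commutant of the local covariances. By independence, $F$ is a sum of functions on $Z$ and $Z^\perp$. So the projector $P_Z$ lies in $\mathcal C$.

If $X\in\mathcal C$ is skew and $T=D^3F(\theta)$, differentiating the commutation relation gives

$$T(Xx,y,w)=-T(x,Xy,w)=T(x,y,Xw)=-T(Xx,y,w).$$

Thus $T(Xx,\cdot,\cdot)=0$. Given $Y\in\mathcal C$, apply this to $X=B-B^T$, where $B=P_ZY(I-P_Z)$. The range $S\subseteq Z$ of $B$ is invariant under all local covariances, and $D^3F$ vanishes along it. So $F$ is the sum of a quadratic on $S$ and a function on $S^\perp$. If $S$ were nonzero, it would be a Gaussian factor of $z$. Hence $B=0$, and $P_Z$ is central in $\mathcal C$.

Each minimal central projection therefore lies under $P_Z$ or under $I-P_Z$. Those under $P_Z$ are determined by the law of $z$, so they correspond across the domains and give equal anchor norms. For any other one, the anchor norm is an atomless function of the private vector and is independent of the other domain. Almost surely it matches nothing. The preprocessing thus returns exactly the shared subspaces.

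*Matching.* Now $\nu=U_\#\mu$ and $b_i=Ua_i$ for an orthogonal $U$, and the anchors are almost surely regular. Steps 2 and 3 maintain $V_t=UV_s$ and end with the range of $V_s$ equal to $E_\mu(a)$.

The affine space in Step 5 contains $U$, so $X$ is almost surely invertible. The equations and their transposes show that $X^TX$ fixes $V_s$ and commutes with every $C_j^s$. Hence $Q$ solves the same equations, and so satisfies (2). By Theorem 4.1, $U^TQ$ is a symmetry of $\mu$ fixing the anchors. If there are finitely many symmetries, it is almost surely the identity.

Each loop runs $O(p^2)$ times, and all other steps are linear algebra of polynomial size. ∎

### A.5 Proof of Theorem 5.2

Write poly for $\Lambda^{O(1)}$. Complexify $T$, divide the anchors by $\rho$, and combine them into six complex anchors for each slot. Their real coordinates are independent Gaussians of variance one. We begin with a quantitative substitute for (3).

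**Lemma A.5.** *Let $H(x)=\sum x_iA_i$ be Hermitian, with $x\sim N(x^0,I)$. Let $\Pi$ be its spectral projector for $[-\eta,\eta]$. Then $\mathbb E\|\Pi A_i\Pi\|^2\le3\eta\|A_i\|_*$, where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* Let $f(t)=\sqrt{t^2+\eta^2}$ and $\psi=\operatorname{tr}f(H)$. The function $f$ is convex, with $|f'|\le1$, and $f''\ge1/(3\eta)$ on $[-\eta,\eta]$. In an eigenbasis of $H$,

$$\partial_i^2\psi=\sum_{k,l}\frac{f'(\lambda_k)-f'(\lambda_l)}{\lambda_k-\lambda_l}|(A_i)_{kl}|^2\ge\frac{\|\Pi A_i\Pi\|^2}{3\eta},$$

where the quotient means $f''(\lambda_k)$ for equal eigenvalues. Gaussian integration by parts gives $\mathbb E\partial_i^2\psi=\mathbb E[(x_i-x_i^0)\partial_i\psi]\le\|A_i\|_*$. ∎

Let $B(x)$ be a bilinear form of rank at most $d$, complex-linear in a Gaussian vector $x$. Adjoin $0$ to its singular values and cut them into *clusters* at every gap larger than $\eta/d$. Each cluster has width at most $\eta$. We use $Y_\sigma,Z_\sigma,j_\sigma$ for the singular spaces and polar isometry of a cluster, with index $0$ for the cluster containing zero.

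Let $H$ be the Hermitian dilation of $B$. The lemma has two consequences, each with expected squared error $\eta d^{O(1)}$ for the forms used below.

(a) The derivatives of $B$ nearly vanish on $Y_0\times Z_0$. This is the lemma applied to $H$.

(b) On a positive cluster, each derivative of $B$ is nearly a multiple of $\langle z,j_\sigma y\rangle$. To see this, apply the lemma to $H\otimes I-I\otimes H$. If $P$ is the cluster's projector, the compression of $A\otimes I-I\otimes A$ by $P\otimes P$ has squared norm $2\operatorname{rank}P$ times that of the traceless part of $PAP$. The directions $u$ and $iu$ control the Hermitian and skew-Hermitian parts of the derivative.

**Step 1: a tree of boxes.** Each node is a box with $b_1\ge b_2\ge b_3$ anchors, after ordering the slots. The root has $(6,6,6)$. Boxes with a zero factor are dropped. A node with $b_1\ge d$ is a leaf. Any other node is split by one of two moves.

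*Move I, when $b_2\le4b_3$.* Spend one anchor $x\in W_1$ and cluster $T(x,\cdot,\cdot)$. The boxes $W_1\times Y_\sigma\times Z_\sigma$ become leaves, covered by (a) and (b). In every other box, transfer anchors through the polar isometry of one positive cluster. This gives

$$(b_1-1,\ b_2+b_3,\ b_3)\quad\text{or}\quad(b_1-1,\ b_2,\ b_2+b_3).$$

*Move II, when $b_2>4b_3$.* Spend $r=\lfloor b_2/(4b_3)\rfloor$ anchors $x_i\in W_1$, and cluster the form $\sum_iT(x_i,y_i,z)$ on $W_2^r\times W_3$. Let $L$ and $Z_0$ be the spaces of the zero cluster, and put $Z_+=Z_0^\perp$. The polar isometry identifies $L^\perp$ with $Z_+$.

The first child is $W_1\times W_2\times Z_+$. Take $2b_3$ groups of $r$ anchors from $W_2$, project each group on $L^\perp$, and transfer it to $Z_+$. This child has at least $(b_1-r,\ b_2/2,\ 3b_3)$ anchors.

Next let $D$ be the sum of the $r$ diagonal blocks of the projector $P_L$. Cut its spectrum at a gap of length at least $1/(4r(d+1))$ inside $[1/(4r),1/(2r)]$. This gives $W_2=Y\oplus Y'$, with $Y$ the lower part.

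The total squared error in (a) is a constant multiple of $\|T(\cdot,D^{1/2}\cdot,\cdot)\|^2$ on $W_1\times W_2\times Z_0$. Since $D\ge1/(4r)$ on $Y'$, the form $T$ nearly vanishes on $W_1\times Y'\times Z_0$. This box becomes a leaf.

For $y\in Y^r$ we have $\|P_Ly\|\le(2r)^{-1/2}\sum\|y_i\|\le\|y\|/\sqrt2$. The polar factor of $I-P_L$ on $Y^r$ therefore embeds $Y^r$ isometrically in $L^\perp\cong Z_+$. Its adjoint turns the $Z_+$-component of each anchor of $W_3$ into $r$ anchors of $Y$. The last child $W_1\times Y\times Z_0$ thus has $(b_1-r,\ b_2+rb_3,\ b_3)$ anchors.

In both moves, the anchors of a child come from the unspent anchors through a real-linear map with orthonormal rows. Conditionally on the anchors spent along its path, they are again Gaussian with identity covariance. Their total norm does not increase.

**Step 2: the depth.** We check inductively that all $b_i\ge2$ and that each move multiplies $b_1b_2b_3$ by at least $25/24$. In particular $b_1\ge6$ throughout. Move I gains at least $(5/6)(5/4)=25/24$.

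In Move II, put $\omega=rb_3/b_2\in[1/8,1/4]$, so that $r/b_1\le\omega/2$. The two gains are at least $\frac32(1-\omega/2)$ and $(1+\omega)(1-\omega/2)$, and both exceed $25/24$. The displayed anchor counts remain at least two.

Hence the depth is $O(\log2d)$. The boxes at one level are mutually orthogonal subspaces of $(\mathbb C^d)^{\otimes3}$, so there are at most $d^3$ of them.

**Step 3: decomposition of $T$.** At a leaf with $b_1\ge d$, let $G$ be the matrix whose columns are the anchors in $W_1$. The distance from a row of $G$ to the span of the others is at least the modulus of a Gaussian with unit variance. So $\sigma_{\min}(G)\ge1/\mathrm{poly}$ at all such leaves, with probability at least $1-\beta/3$. The columns $s_j$ of $(GG^*)^{-1/2}G$ form a Parseval frame, and on this box

$$T=\sum_j\langle\cdot,s_j\rangle\,T(s_j,\cdot,\cdot).$$

At a leaf covered by (b), $T$ is nearly $c(x)\langle z,j_\sigma y\rangle$, where $c$ is the normalized partial trace. At the remaining leaves it is nearly zero.

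Choose $\eta=1/\mathrm{poly}$ small enough. Sum the expected errors, apply Markov's inequality, and take real parts. With probability at least $1-\beta$, all anchors have norm at most poly and

$$T=\sum_j s_j\otimes B_j+\Delta,\qquad\|\Delta\|\le\gamma/4.\tag{7}$$

There are poly terms, the real vectors $s_j$ and matrices $B_j$ have norm at most poly, and $s_j$ may occupy any slot. Add the original anchors to the list of vectors, and add all transposes to the list of matrices.

**Step 4: the target side.** Repeat the computation on $(T',b)$, using the same tree and the same index ranges for all spectral cuts. Every operation is equivariant under $U$. Apart from sums and products, the operations are spectral projections across gaps of size at least $1/\mathrm{poly}$, and polar factors on spaces where the singular values are at least $1/\mathrm{poly}$.

Such operations are poly-Lipschitz under perturbations of size $1/\mathrm{poly}$ [19]. By Step 2, the computed vectors and matrices satisfy

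$$\|s_j'-Us_j\|,\ \|B_j'-UB_jU^T\|\le\Lambda^{O(\log2d)}\delta .$$

The algorithm returns the least-squares solution $\hat Q$ of the linear equations $Qs_j=s_j'$ and $QB_j=B_j'Q$.

**Step 5: conditioning.** Suppose $X$ has operator norm one, and all $\|Xs_j\|$ and $\|[X,B_j]\|$ are at most $\zeta$. Then $M=X^TX$ satisfies $\|Ms_j\|\le\zeta$ and $\|[M,B_j]\|\le2\zeta$.

The spectrum of $M$, with $0$ adjoined, has a gap of length at least $1/d$. The projector $P\ne0$ on the eigenvalues above this gap satisfies $\|Ps_j\|\le d\zeta$ and $\|[P,B_j]\|\le2d\zeta$. Testing the margin with $R=I-2P$ and using (7) gives

$$\gamma\le\Gamma(T,a)\le\gamma/2+\mathrm{poly}\cdot\zeta .$$

So $\zeta\ge1/\mathrm{poly}$, and the noiseless system has least singular value at least $1/\mathrm{poly}$. For $\delta\le1/K$, the same holds for the computed system. Its residual at $U$ is at most $\Lambda^{O(\log2d)}\delta$. Hence $\|\hat Q-U\|\le K\delta$. ∎

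### A.6 Proof of Theorem 6.1

Here poly denotes a fixed power of $2d\kappa/(\rho\gamma\beta)$. In each domain, the empirically whitened feature equals $O\hat\Sigma^{-1/2}(z-\bar z)$. The matrix $O$ is orthogonal, and $\bar z,\hat\Sigma$ are the latent sample mean and covariance.

By Chebyshev's inequality, with probability at least $1-\beta/4$, all latent sample moments of order at most three are within $\mathrm{poly}/\sqrt n$ of their expectations. With probability at least $1-\beta/4$, the anchors and their Gaussian parts have norm at most poly. On these events, the whitened third moments and anchors are related by $U=O_tO_s^T$ up to error $\mathrm{poly}/\sqrt n$. If the population margin is at least $\gamma$, the margin of the source data is at least $\gamma/2$.

Condition on the unpaired samples. Each whitened source anchor is the sum of an $N(0,\rho^2I/4)$ vector and an independent remainder, and we condition on the remainder too. After rescaling by poly factors, Theorem 5.2 applies with failure probability $\beta/2$. It gives

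$$\|\hat Q-U\|\le\mathrm{poly}^{O(\log2d)}/\sqrt n .$$

Let $\hat z^s$ be $\hat Q$ applied to the whitened source feature. Then $\hat z^s-\hat z^t$ is an affine function of $z$ whose coefficients obey a bound of the same form. The choice of $n$ gives $\mathbb E\|\hat z^s-\hat z^t\|^2\le\varepsilon^2$. The risk bound follows from the Cauchy–Schwarz inequality. ∎
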